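# Contextual Inverse Optimization: The Price of Instance-wise Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual inverse optimization, a decision-maker learns a $d$-dimensional cost vector from an expert's optimal actions. Call a policy *$\kappa$-robust* if, on each instance it faces, its worst-case regret over the cost vectors consistent with the data is within a factor $\kappa$ of the best possible on that instance. We show how much this requirement slows down learning. Policies with $\kappa=1$ solve the offline problem exactly, yet their cumulative regret over $T$ periods is $\Theta(T^{1-2/d})$. Every constant $\kappa$ forces regret exponential in $d$, even on i.i.d. instances, and polynomial regret is possible if and only if $\kappa=\Omega(\sqrt d)$. There is a sharp threshold at $\kappa=\frac12\sqrt d$. Above it, we give a robust policy with the optimal regret $\Theta(\sqrt d)$. Just below it, the optimal regret is $\Omega(d)$, and it is $\Theta(d^{3/2})$ along an infinite sequence of dimensions.

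## 1 Introduction

A system that learns from an expert can be judged by the quality of each decision or by its total loss over time. Consider a system that recommends treatments and later sees what a senior physician would have done. The hospital cares about the total shortfall. A patient cares that the recommendation is not much riskier than some alternative, given everything the system knows that day.

Besbes, Fonseca and Lobel (2025), henceforth BFL, formalize both views. For the offline setting, they form the set of cost vectors consistent with the data and use its circumcenter as a proxy cost. The resulting guarantee is optimal for the worst set with a given uncertainty angle, and for the worst new instance. The decision-maker sees the instance before acting, however, so a stronger guarantee is available: minimize the worst-case regret on the instance at hand.

For the online setting, BFL show that repeating the circumcenter policy gives linear regret, and they obtain regret $O(d^4\ln T)$ by regularizing it. The optimal regret is now known to be $\Theta(\sqrt d)$. We ask how far the offline guarantee can be pushed toward instance-wise optimality without giving up the online one.

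### 1.1 Main contributions

In the offline setting, no proxy policy is $\kappa$-robust for $\kappa<d$ (Proposition 1). Policies with $\kappa=1$ exist but generalize poorly. Their worst-case expected regret after $N$ i.i.d. observations is $\Theta(N^{-2/(d-2)})$ for $d\ge5$ (Theorem 1).

In the online setting, Theorems 2–4 give the following trade-off. All rows but the first refer to an unbounded horizon.

| Robustness factor $\kappa$ | Optimal cumulative regret |
|---|---|
| $1$ | $\Theta(T^{1-2/d})$ |
| $1+\epsilon$, with $d$ fixed | $\Theta(\epsilon^{-(d-2)/2})$ |
| a constant, at least $2$ | $e^{\Theta(d)}$ |
| $o(\sqrt d)$ | superpolynomial in $d$ |
| $\tau\sqrt d$, with $0.234\le\tau<1/4$ | $\Theta(d^{5/2})$ along $d=4^m+1$ |
| $\tau\sqrt d$, with $0.298\le\tau<1/2$ | $\Theta(d^{3/2})$ along $d=4^m+1$, and $\Omega(d)$ in general |
| $\tau\sqrt d$, with $\tau>1/2$ | $\Theta(\sqrt d)$ |

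The lower bounds apply to every $\kappa$-robust policy, including randomized ones. Such a policy must insure against each scenario that has not been ruled out. Nature can arrange that every observation rules out only one of many scenarios, so that the policy pays for insurance many times. The upper bounds show that nature cannot do much better than this.

**Structure of the paper.** Section 2 sets up the problem. Section 3 treats the offline setting, and Sections 4 and 5 the online setting. Section 6 lists what remains open. The proofs are in the Appendix.

### 1.2 Related Literature

In the offline setting, minimax regret is a classical criterion (Savage, 1951). It is standard in preference elicitation (Boutilier et al., 2006), and multiplicative approximations to it are widely studied (Aissi et al., 2009). Within inverse optimization, Lin et al. (2024) make robust decisions over a learned set of cost vectors, and Fatemi et al. (2026) prove generalization bounds for i.i.d. data.

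In the online setting, the $O(\sqrt T)$ bound of Bärmann et al. (2017) and the bound of BFL were improved to $O(d\ln T)$ (Gollapudi et al., 2021; Sakaue et al., 2025) and to $O(d)$ (Cai et al., 2026). Sakaue (2026a) reached the optimal order $\sqrt d$. Gupta et al. (2026) and Zhou (2026) attain it with efficient proxy policies. These papers place no constraint on individual decisions, and we know of no earlier bounds under instance-wise robustness. Our algorithm uses the learner of Sakaue (2026b) as a subroutine.

Several of our tools are borrowed. Lemma 2 adapts an argument of Dudley (1974) and Bronshtein and Ivanov (1975). Nearly orthogonal vectors produce a related $\sqrt d$ barrier in misspecified linear models (Du et al., 2020; Lattimore et al., 2020). The sequences in Lemma 3 resemble the eluder sequences of Russo and Van Roy (2013).

To count these sequences, we combine the Chebyshev lifting of Barvinok (2014) with the determinant step of Khachiyan (1996). The exponent $d\ln\kappa/\kappa^2$ that results also appears in the rank bound of Alon (2009) and in its recent triangular version (arXiv:2612.14876). Our application additionally needs a sharp leading constant and a count that can be summed over all scales.

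## 2 Problem formulation

Let $d\ge3$, let $S$ be the unit sphere of $\mathbb R^d$, and let $c^\star\in S$ be unknown. An *instance* is a nonempty compact set $X\subset\mathbb R^d$ of diameter at most 1. This covers the context functions of BFL, by taking $X=f(\mathcal X)$. The expert picks $x^\star\in\arg\min_{x\in X}x'c^\star$, and the regret of an action $x$ is $(x-x^\star)'c^\star$.

For a nonempty closed set $C\subseteq S$, define
$$r(x;C,X)=\max_{c\in C,\ \bar x\in X}(x-\bar x)'c,\qquad \rho(C,X)=\min_{x\in X}r(x;C,X).$$

**Definition 1 (Robust policies).** Let $\kappa\ge1$. A policy is *$\kappa$-robust* if its action $x$ always satisfies $r(x;C,X)\le\kappa\,\rho(C,X)$, where $X$ is the current instance and $C$ is the set of vectors in $S$ for which all observed expert actions are optimal. A 1-robust policy is called *exact*.

### 2.1 Offline setting

The decision-maker holds data $\mathcal D=\{(X_i,x_i^\star)\}_{i\le N}$, with knowledge set $C(\mathcal D)$, and acts on one new instance. BFL minimize $\sup_X r(x^\pi;C(\mathcal D),X)$ over policies $\pi$. An exact policy attains this minimum for every $\mathcal D$.

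We also consider the case in which the data and the new pair $(X,x^\star)$ are i.i.d. We write $\mathrm{Risk}_N^\pi$ for the supremum of the expected regret over $c^\star$ and over the distribution.

### 2.2 Online setting

In period $t$, the decision-maker has knowledge set $C_t$, with $C_1=S$. She sees $X_t$, picks $x_t$, and then observes $x_t^\star$. Let $\mathrm{WCR}_T^\pi$ be the worst-case value of $\sum_{t\le T}(x_t-x_t^\star)'c^\star$. We study
$$V_T(d,\kappa)=\inf_{\pi\ \kappa\text{-robust}}\mathrm{WCR}_T^\pi,\qquad V(d,\kappa)=\sup_T V_T(d,\kappa).$$
The notation $O_d$ and $\Theta_d$ hides constants that depend on $d$.

**Remark on randomization.** A lottery over actions has the same expected regret as its mean. Allowing lotteries, with robustness measured by expected regret, therefore amounts to replacing $X$ by its convex hull. Our upper bounds hold for all instances and our lower bounds use convex ones, so the theorems hold with or without lotteries.

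## 3 The Offline Problem

### 3.1 Segments and Proxy Policies

Our lower bounds use segments $[0,v]=\{qv:0\le q\le1\}$, that is, two actions and their mixtures.

**Lemma 1 (Forced hedging).** *Let $X=[0,v]$, and suppose that $\alpha=\max_{c\in C}(-c'v)$ and $\beta=\max_{c\in C}c'v$ are positive. If $r(qv;C,X)\le\kappa\rho(C,X)$, then*
$$q\ge1-\frac{\kappa\beta}{\alpha+\beta}.$$

Following BFL, a *proxy policy* fixes a vector $p\in S$ before seeing $X$ and then minimizes $p'x$ over $X$. Such a policy cannot hedge.

**Proposition 1 (Limits of proxy policies).** *For every $\kappa<d$, there is a data set on which no proxy policy is $\kappa$-robust.*

### 3.2 The Risk of Exact Policies

If $\rho(C,X)$ is large, then the expert's own action has large worst-case regret. Observing it therefore eliminates some cost vector by a large margin. The next lemma limits how often this can happen.

**Lemma 2 (Counting cuts).** *Let $\sigma\in(0,1]$. For $t\le m$, let $c_t\in S$ and $\|w_t\|\le1$ satisfy $c_t'w_t\le-\sigma$.*

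*(a) If $c_s'w_t\ge0$ for all $s>t$, then $m\le(441/\sigma)^{d/2}$.*

*(b) If $c_s'w_t\ge0$ for all $s\ne t$, then $m\le(K_0/\sigma)^{(d-2)/2}$ for an absolute constant $K_0$.*

**Theorem 1 (Offline risk of exact policies).** *For $d\ge5$ and $N\ge1$, every exact policy has $\mathrm{Risk}_N^\pi=\Theta(N^{-2/(d-2)})$, with absolute constants.*

For comparison, stopping an optimal online policy at a uniformly random time gives risk $O(\sqrt d/N)$. The curse of dimensionality in Theorem 1 is thus caused by exactness alone.

## 4 The Online Setting: Exact and Nearly Exact Policies

### 4.1 Exact Policies

The circumcenter policy can lose in every period while learning almost nothing. An exact policy does learn from each loss, but slowly.

**Theorem 2 (Regret of exact policies).** *For every $T$, every exact policy satisfies*
$$\tfrac1{52}\,T^{1-2/d}\le \mathrm{WCR}_T^\pi\le1323\,T^{1-2/d}.$$

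### 4.2 The Algorithm

For $\kappa>1$, we let an online learner choose among the actions that Definition 1 permits. We use the following result.

**Fact (Sakaue, 2026b, Theorem 2 with $\varepsilon=1$).** There is a deterministic rule that computes $p_t\in\mathbb R^d$ from $g_1,\dots,g_{t-1}$ such that, for all inputs with $\|g_t\|\le1$, all $\|c\|\le1$ and all $T$,
$$\sum_{t\le T}g_t'(p_t-c)\le20\lceil\sqrt d\rceil+2\sum_{t\le T}\max\{g_t'(c-p_t),0\}.\tag{1}$$

**Algorithm `RobustProxy`$(\kappa)$.** In each period $t$:

1. Compute $\rho_t=\rho(C_t,X_t)$ and an action $\hat x_t$ that attains it.
2. Set $A_t=\{x\in X_t:r(x;C_t,X_t)\le\kappa\rho_t\}$ and play $x_t\in\arg\min_{x\in A_t}p_t'x$.
3. Observe $x_t^\star$. Set $\tilde x_t=x_t^\star$ if $x_t^\star\in A_t$, and $\tilde x_t=\hat x_t$ otherwise.
4. Pass $g_t=\tilde x_t-x_t$ to the rule above.

This policy is $\kappa$-robust by construction. We call $t$ a *blocked period* if $x_t^\star\notin A_t$. Robustness is charged only in these periods, and each of them removes an outlying cost vector.

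**Lemma 3 (Blocked periods).** *The regret of `RobustProxy` is at most $20\lceil\sqrt d\rceil+3\sum_{t\text{ blocked}}\rho_t$. Moreover, each blocked period has vectors $c_t\in S$ and $v_t,w_t$ of norm at most 1 such that, for all blocked $s>t$,*
$$c_t'w_t\le-\rho_t,\qquad c_s'w_t\ge0,\tag{2}$$
$$c_t'v_t\le-(\kappa-1)\rho_t,\qquad 0\le c_s'v_t\le\rho_t.\tag{3}$$

### 4.3 Nearly Exact Policies

Any slack makes the regret bounded, and in fixed dimension we can identify its order.

**Theorem 3 (Regret of nearly exact policies).** *For all $T$ and $\epsilon\in(0,1]$,*
$$V_T(d,1+\epsilon)=\Theta_d\big(\min\{T^{1-2/d},\ \epsilon^{-(d-2)/2}\}\big).$$

## 5 The Online Setting: General Case

We now let the dimension grow. An *$(M,\gamma)$-code* is a set of $M$ unit vectors whose pairwise inner products are at most $\gamma$ in absolute value.

Given a code, nature first reveals a knowledge set with one spike per codeword. It then offers, for each spike, an action that costs little under every candidate vector and gains much more at that spike. A robust policy must put weight on this action, and the expert's answer leaves all the other spikes in place.

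**Proposition 2 (Lower bound from codes).** *Suppose that $\mathbb R^{d-1}$ contains an $(M,\gamma)$-code and that $0<2\kappa\gamma\le1-\eta$ for some $\eta>0$. Then*
$$V_{M+1}(d,\kappa)\ge\eta^{3/2}\gamma M/3.$$
*There is also a single i.i.d. distribution under which every $\kappa$-robust policy has expected regret at least $\eta^{3/2}\gamma/24$ after $N$ observations, for each $1\le N\le M$.*

Conversely, (3) says that the blocked periods form an ordered analogue of a code. Let $Q_k$ be the Chebyshev polynomial of degree $k$, and let $D_k=\binom{d+k}{k}$.

**Proposition 3 (Upper bound).** *Suppose that $Q_k(2\kappa-1)\ge(1+\zeta)\sqrt{D_k}$ for some $k\ge1$ and $\zeta\in(0,1]$. Then, for every horizon, the regret of `RobustProxy` is at most*
$$20\lceil\sqrt d\rceil+800\,k\,\zeta^{-5/2}D_k^{\,1-1/(2k)}.$$

Together, the two propositions give our main result. Define
$$\tau_k=\tfrac14\big(2/\sqrt{k!}\big)^{1/k},$$
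so that $\tau_1=1/2$, $\tau_2\approx0.2973$ and $\tau_3\approx0.2337$.

**Theorem 4 (Price of robustness).**

*(a) For $d\ge5$ and $2\le\kappa\le\sqrt d$,*
$$\frac1{68\kappa}\max\Big\{e^{\frac{d-1}{32\kappa^2}},\ \Big(\frac{d-1}4\Big)^{\frac{\sqrt{d-1}}{16\kappa}}\Big\}\ \le\ V(d,\kappa)\ \le\ \exp\Big(O\Big(\frac{d\ln\kappa}{\kappa^2}\Big)\Big).$$
*In particular, $V(d,\kappa)$ is polynomially bounded in $d$ if and only if $\kappa=\Omega(\sqrt d)$.*

*(b) Fix $\tau>0$, let $\kappa=\tau\sqrt d$, and let $d\to\infty$. The following hold with constants that depend only on $\tau$.*

1. *If $\tau>1/2$, then $V=\Theta(\sqrt d)$.*
2. *If $\tau<1/2$, then $V=\Omega(d)$.*
3. *If $\tau_2<\tau<1/2$, then $V=\Theta(d^{3/2})$ along $d=4^m+1$. If $\tau_2<\tau<2^{-3/2}$, this holds along all $d$.*
4. *If $\tau_3<\tau<1/4$, then $V=\Theta(d^{5/2})$ along $d=4^m+1$.*

The smallest robustness factor compatible with the optimal regret is therefore $(\frac12+o(1))\sqrt d$. Proxy policies lose nothing in the order of the cumulative regret, but by Proposition 1 their robustness factor is at least $d$. By the second part of Proposition 2, the lower bounds that come from codes also hold for i.i.d. instances, up to a factor of 8.

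## 6 Conclusion and further directions

The offline guarantee of BFL can be strengthened to hold instance by instance, but any constant-factor version of this guarantee makes learning exponentially slow. The conflict disappears at the factor $\frac12\sqrt d$.

Two gaps remain. First, the exponents $d/\kappa^2$ and $d\ln\kappa/\kappa^2$ in Theorem 4(a) differ by a logarithm. By Proposition 2, removing it from the upper bound for large fixed $\kappa$ would also improve Alon's (2009) bound on nearly orthogonal vectors. Second, we have identified the polynomial order of the regret on only three ranges of $\tau$, partly along special dimensions. It would be interesting to know whether its exponent is a step function of $\tau$ throughout.

## References

- H. Aissi, C. Bazgan, D. Vanderpooten (2009). Min–max and min–max regret versions of combinatorial optimization problems: a survey. *European J. Oper. Res.* 197.
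- N. Alon (2009). Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18.
- A. Bärmann, S. Pokutta, O. Schneider (2017). Emulating the expert: inverse optimization through online learning. *ICML*.
- A. Barvinok (2014). Thrifty approximations of convex bodies by polytopes. *IMRN*.
- O. Besbes, Y. Fonseca, I. Lobel (2025). Contextual inverse optimization: offline and online learning. *Oper. Res.* 73. arXiv:2106.14015.
- C. Boutilier, R. Patrascu, P. Poupart, D. Schuurmans (2006). Constraint-based optimization and utility elicitation using the minimax decision criterion. *Artif. Intell.* 170.
- E. Bronshtein, L. Ivanov (1975). The approximation of convex sets by polyhedra. *Siberian Math. J.* 16.
- Y. Cai et al. (2026). Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440.
- R. DeVore (2007). Deterministic constructions of compressed sensing matrices. *J. Complexity* 23.
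- S. Du, S. Kakade, R. Wang, L. Yang (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- R. Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.
- P. Fatemi, H. Maskan, S. Sra, P. Mohajerin Esfahani (2026). Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866.
- S. Gollapudi et al. (2021). Contextual recommendations and low-regret cutting-plane algorithms. *NeurIPS*.
- A. Gupta et al. (2026). Optimal and efficient online inverse optimization. arXiv:2610.08735.
- L. Khachiyan (1996). Rounding of polytopes in the real number model of computation. *Math. Oper. Res.* 21.
- T. Lattimore, C. Szepesvári, G. Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- B. Lin, E. Delage, T. Chan (2024). Conformal inverse optimization. arXiv:2402.01489.
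- F. MacWilliams, N. Sloane (1977). *The Theory of Error-Correcting Codes*. North-Holland.
- *Perturbed triangular matrices have high rank: proof and applications* (2026). arXiv:2612.14876.
- D. Russo, B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- S. Sakaue (2026a). Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978.
- S. Sakaue (2026b). Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572.
- S. Sakaue, T. Tsuchiya, H. Bao, T. Oki (2025). Online inverse linear optimization: efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound. *NeurIPS*.
- L. Savage (1951). The theory of statistical decision. *JASA* 46.
- P. Wocjan, T. Beth (2005). New construction of mutually unbiased bases in square dimensions. *Quantum Inf. Comput.* 5.
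- Z. Zhou (2026). Online inverse linear optimization with optimal regret rates and quadratic overhead per round. arXiv:2612.23967.

## Appendix: Proofs

Throughout, $n=d-1$ and $B$ is the unit ball of $\mathbb R^n$. Lemmas A and B are stated and proved at the end.

**Proof of Lemma 1.** We have $r(qv;C,X)=\max\{q\beta,(1-q)\alpha\}$, so $\rho(C,X)=\alpha\beta/(\alpha+\beta)$. The claim follows from $(1-q)\alpha\le\kappa\rho(C,X)$. ∎

**Proof of Proposition 1.** Fix a small $\eta>0$ and linearly independent unit vectors $g_1,\dots,g_d$ with $g_i'e_1\ge1-\eta$. Let $h_1,\dots,h_d$ be the dual basis, let $h=\sum_ih_i$, and let $s>0$ be small. The data consist of the segments $[0,sh_i]$, each with optimal action $0$. Then $C$ is the set of unit vectors in the cone generated by the $g_i$. For $c\in C$,
$$1\ge c'e_1=\sum_i(h_i'c)(g_i'e_1)\ge(1-\eta)\,h'c.$$

Let $p$ be the proxy. Suppose that $h_i'p<0$ for some $i$. On $[0,sh_i]$ we have $\rho=0$, while the policy picks $sh_i$, which has $r>0$. So the policy is not $\kappa$-robust for any $\kappa$.

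Otherwise $h'p>0$, and $h_i'p\le h'p/d$ for some $i$. Let $\theta=1/d+\eta$ and $v=s(\theta h-h_i)$. Since $p'v>0$, the policy picks $q=0$ on $[0,v]$. Here $\alpha\ge s(1-\theta)$ and $0<\beta\le s\theta/(1-\eta)$. Lemma 1 gives
$$\kappa\ge1+\alpha/\beta\ge1+(1-\theta)(1-\eta)/\theta,$$
and the right side tends to $d$ as $\eta\to0$. ∎

**Proof of Lemma 2.**

*Step 1: charts.* A maximal 1-separated subset of $S$ has at most $3^d$ points. Assign each $c_t$ to such a point $e$ with $c_t'e\ge1/2$, and call each resulting class a *chart*. Within a chart, write $c_t/(c_t'e)=e+y_t$, where $y_t\in e^\perp\cong\mathbb R^n$ and $\|y_t\|\le2$.

If $s,t$ are in the same chart and $c_s'w_t\ge0$, then $(y_s-y_t)'w_t\ge\sigma$. Projecting $w_t$ onto $e^\perp$ and normalizing gives a unit vector $u_t$ with
$$(y_s-y_t)'u_t\ge\sigma\tag{4}$$
for all such $s$. If there is no such $s$, let $u_t$ be any unit vector.

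*Step 2: part (a).* Lemma A gives $m\le3^d\cdot5\cdot7^{d-1}\sigma^{-d/2}\le(441/\sigma)^{d/2}$.

*Step 3: part (b).* Choose $\lambda_t\ge1$ so that $z_t=y_t-\lambda_tu_t$ has norm 3. For $s\ne t$ in one chart, expanding the square gives
$$\|z_s-z_t\|^2\ge2\lambda_t(y_s-y_t)'u_t+2\lambda_s(y_t-y_s)'u_s\ge4\sigma.$$
The open balls of radius $\sqrt\sigma$ around the $z_t$ are thus disjoint. They lie in the shell with radii $3\pm\sqrt\sigma$, so a chart has at most $2n(4/\sqrt\sigma)^{d-2}$ points. Multiplying by $3^d$ proves (b). ∎

The next construction gives the lower bounds in Theorems 1–3.

**The layered construction.** Let $c^\star=e_1$ and $\delta\in(0,1/4]$. A maximal $2\sqrt\delta$-separated subset of the unit ball of $\mathbb R^{d-2}$ has $M\ge(4\delta)^{-(d-2)/2}$ points. Lifting it to a hemisphere gives unit vectors $u_1,\dots,u_M\in e_1^\perp$ with $u_i'u_j\le1-2\delta$ for $i\ne j$.

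Let $L=\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$ and $s_l=1-l\delta$, so that $s_l\ge1/2$ for $l\le L$. For $0\le l<L$, define
$$v_{l,i}=(s_{l+1}e_1-u_i)/\sqrt2,\qquad g_{l,i}=e_1+s_lu_i.$$
Since $v_{l,i}'c^\star\ge1/(2\sqrt2)$, the expert picks $0$ on $[0,v_{l,i}]$. This reveals only that $c'v_{l,i}\ge0$.

We have $\sqrt2\,g_{l,i}'v_{k,j}=s_{k+1}-s_lu_i'u_j$. This is nonnegative if $k<l$, and also if $k=l$ and $j\ne i$. Suppose that only such segments have been observed when $[0,v_{l,i}]$ arrives. Then $g_{l,i}/\|g_{l,i}\|$ is in the knowledge set, so $\alpha\ge\delta/2$, while $\beta\le1$.

If $\kappa\le1+\delta/4$, Lemma 1 gives $q\ge(\delta/4)/(1+\delta/2)\ge2\delta/9$. Hence
$$\text{the regret on this segment is at least }\delta/13.\tag{5}$$

**Proof of Theorem 1.** For the lower bound, take $\delta=(2N)^{-2/(d-2)}/4$, so that $M\ge2N$. Draw instances uniformly from the segments $[0,v_{0,i}]$. With probability at least $1/2$, the new segment is not in the data. By (5), the risk is at least $\delta/26\ge N^{-2/(d-2)}/208$.

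For the upper bound, draw $N+1$ i.i.d. pairs. Let $\mathcal D_{-i}$ omit the $i$th pair, and let $\rho_i=\rho(C(\mathcal D_{-i}),X_i)$. By exchangeability, the expected regret is at most $\mathbb E\sum_i\rho_i/(N+1)$.

Since $\rho_i\le r(x_i^\star;C(\mathcal D_{-i}),X_i)$, there are $c_i\in C(\mathcal D_{-i})$ and $w_i\in X_i-x_i^\star$ with $c_i'w_i\le-\rho_i$. For $j\ne i$, the vector $c_j$ is consistent with pair $i$, so $c_j'w_i\ge0$. By Lemma 2(b), the $j$th largest of the $\rho_i$ is at most $K_0j^{-2/(d-2)}$. For $d\ge5$, these terms sum to at most $3K_0(N+1)^{1-2/(d-2)}$. ∎

**Proof of Theorem 2.** For the lower bound, take $\delta=T^{-2/d}/4$, so that $LM\ge T$. Present the first $T$ segments in order of increasing $l$, and apply (5).

For the upper bound, the regret in period $t$ is at most $\rho_t=\rho(C_t,X_t)\le r(x_t^\star;C_t,X_t)$. So there are $c_t\in C_t$ and $w_t\in X_t-x_t^\star$ with $c_t'w_t\le-\rho_t$. For $s>t$ we have $c_s\in C_{t+1}$, and hence $c_s'w_t\ge0$. Lemma 2(a) gives
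$$\sum_{t\le T}\rho_t\le441\sum_{j\le T}j^{-2/d}\le1323\,T^{1-2/d}.\qquad∎$$

**Proof of Lemma 3.** Let $\Delta_t=(\tilde x_t-x_t^\star)'c^\star$. It lies in $[0,\rho_t]$ in blocked periods and is zero otherwise. Since $\tilde x_t\in A_t$, we have $g_t'p_t\ge0$. Therefore
$$(x_t-\tilde x_t)'c^\star\le g_t'(p_t-c^\star),\qquad g_t'(c^\star-p_t)\le(\tilde x_t-x_t)'c^\star\le\Delta_t.$$
By (1), $\sum_t(x_t-\tilde x_t)'c^\star\le20\lceil\sqrt d\rceil+2\sum_t\Delta_t$. Adding $\sum_t\Delta_t$ gives the regret bound.

In a blocked period, there are $c_t\in C_t$ and $\bar x_t\in X_t$ with $(x_t^\star-\bar x_t)'c_t>\kappa\rho_t$. Set $w_t=\bar x_t-x_t^\star$ and $v_t=\hat x_t-x_t^\star$. Then $c_t'w_t\le-\kappa\rho_t$, and
$$c_t'v_t=c_t'(\hat x_t-\bar x_t)+c_t'w_t\le\rho_t-\kappa\rho_t.$$
For $s>t$, the action $x_t^\star$ is optimal for $c_s$, so $c_s'w_t\ge0$ and $c_s'v_t\ge0$. Also $c_s\in C_t$, so $c_s'v_t\le r(\hat x_t;C_t,X_t)=\rho_t$. ∎

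In the remaining proofs, $m(\sigma)$ is the number of blocked periods with $\rho_t\ge\sigma$. Thus
$$\sum_{t\text{ blocked}}\rho_t=\int_0^1m(\sigma)\,d\sigma.\tag{6}$$

**Proof of Theorem 3.**

*Step 1: lower bound.* If $\epsilon\le1/16$, let $T_0=\min\{T,\lfloor(16\epsilon)^{-d/2}\rfloor\}$ and $\delta=T_0^{-2/d}/4$. Then $\epsilon\le\delta/4$, and (5) gives regret at least $T_0^{1-2/d}/52$. If $\epsilon>1/16$, it suffices that $V_1\ge1/2$, which follows from $X=[0,e_1]$ and $c^\star=\pm e_1$.

*Step 2: setup for the upper bound.* Exact policies are $(1+\epsilon)$-robust. By Theorem 2 and Lemma 3, it remains to show that (6) is $O_d(\epsilon^{1-d/2})$. By (2) and Lemma 2(a), the range $\sigma\ge\epsilon$ contributes $O_d(\epsilon^{1-d/2})$.

Fix $\sigma<\epsilon$. Consider the blocked periods with $\rho_t\ge\sigma$ whose $c_t$ lie in one chart, and relabel them $1,\dots,m$. By (2), inequality (4) holds for $s>t$. Let $\bar v_t$ be the projection of $v_t$ onto $e^\perp$. By (3),
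$$(y_s-y_t)'\bar v_t\ge\epsilon\rho_t,\qquad|(y_s-y_j)'\bar v_t|\le2\rho_t\qquad(s,j>t).\tag{7}$$

Define the decreasing sequence of symmetric bodies
$$K_t=\operatorname{conv}\big(\sigma B\cup\{y_s-y_j:s,j\ge t\}\big)\subseteq4B.$$
Then $z'\bar v_t\le2\rho_t$ for all $z\in K_{t+1}$. Say that $t$ has *level* $i$ if $2^{-i-1}<\operatorname{vol}K_t/\operatorname{vol}(4B)\le2^{-i}$.

*Step 3: each level has $O_d(\epsilon^{-d/2})$ periods.* Let $a$ and $b$ be the first and last periods of the level. We claim that $K_a\subseteq2nK_b$.

Take a nonzero $z\in K_a$, and let $\lambda>0$ be such that $z/\lambda$ is on the boundary of $K_b$. Let $P$ be the volume of the projection of $K_b$ onto $z^\perp$. The longest chord of $K_b$ parallel to $z$ is the central one, so $\operatorname{vol}K_b\le2\|z\|P/\lambda$. The Steiner symmetral of $K_a$ along $z$ contains $\pm z$ and that projection, so $\operatorname{vol}K_a\ge2\|z\|P/n$. As $\operatorname{vol}K_a\le2\operatorname{vol}K_b$, we get $\lambda\le2n$.

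By John's theorem, we may change coordinates so that $B\subseteq K_b\subseteq\sqrt nB$. The points $y_a,\dots,y_b$ then lie in a ball of radius $2n^{3/2}$. For $a\le t<b$, the functional $\bar v_t$ has norm at most $2\rho_t$, because $B\subseteq K_{t+1}$. By (7), Lemma A applies with margin $\epsilon/2$, which proves the count.

*Step 4: for $i\ge2n$, at most $O_d(2^{-i/(4n)}\sigma^{-d/2})$ periods have level $i$ or more.* Return to the original coordinates. Let $a$ be the first such period, and let $\omega=4\cdot2^{-i/n}\le1$. Since $\operatorname{vol}K_a\le\operatorname{vol}(\omega B)$, the inradius of $K_a$ is at most $\omega$. Hence $\sigma\le\omega$ and, after a rotation, $K_a\subseteq\{z:|z_{[n]}|\le\omega\}$. Translate so that $y_m=0$; then $y_t\in K_a$ for $t\ge a$.

Split these periods into two classes according to the norm $\nu_t$ of the first $n-1$ coordinates of $u_t$.

- *Class $\nu_t\le\omega^{1/4}$.* Multiply the last coordinate of each $y_t$ by $1/\omega$, and that of each $u_t$ by $\omega$. This preserves (4), and now $\|y_t\|\le5$ and $\|u_t\|\le2\omega^{1/4}$. After normalizing $u_t$, Lemma A applies with margin $\sigma/(2\omega^{1/4})$. It gives $O_d(\omega^{1/4}\sigma^{-d/2})$ periods.

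- *Class $\nu_t>\omega^{1/4}$.* Use the factors $\omega^{-1/2}$ and $\omega^{1/2}$ instead. Now $\omega^{1/4}\le\|u_t\|\le1$, so normalizing $u_t$ preserves (4) and leaves its last coordinate at most $\omega^{1/4}$ in absolute value. The points $y_t-u_t$ lie in $6B\cap\{|z_{[n]}|\le2\omega^{1/4}\}$. Since $\sqrt\sigma\le\omega^{1/4}$, this set is covered by $O_d(\omega^{1/4}\sigma^{-n/2})$ balls of radius $\sqrt\sigma$. Lemma A again gives $O_d(\omega^{1/4}\sigma^{-d/2})$ periods.

*Step 5.* Take $i=2n+\lceil2nd\log_2(\epsilon/\sigma)\rceil$. Apply Step 3 to the levels below $i$ and Step 4 to the rest, and sum over charts. This gives
$$m(\sigma)=O_d\big(\epsilon^{-d/2}(1+\ln(\epsilon/\sigma))\big),$$
whose integral over $(0,\epsilon)$ is $O_d(\epsilon^{1-d/2})$. ∎

**Proof of Proposition 2.**

*Step 1: the instances.* Let $c^\star=e_1$ and $a=\sqrt\eta$, and place the code $u_1,\dots,u_M$ in $e_1^\perp\cong\mathbb R^n$. Let $Z=\operatorname{conv}(\gamma B\cup\{u_1,\dots,u_M\})$, and let $K$ be the closed convex cone generated by $e_1+aZ$. Define
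$$X_0=\{x:\|x\|\le\tfrac12,\ c'x\ge0\text{ for all }c\in K\},\qquad v_i=(a\gamma e_1-u_i)/\sqrt2.$$
On $X_0$ the expert picks $0$. By cone duality, this reveals exactly that $c^\star\in K$. On $[0,v_i]$ the expert also picks $0$, since $v_i'c^\star=a\gamma/\sqrt2>0$.

*Step 2: regret on a new segment.* Suppose that $[0,v_i]$ arrives when the observations consist of $X_0$ and segments $[0,v_j]$ with $j\ne i$.

Each unit vector in $K$ has the form $\lambda(e_1+az)$ with $0<\lambda\le1$ and $z\in Z$. Since $u_i'z\ge-\gamma$ on $Z$, we get $\beta\le2a\gamma/\sqrt2$.

The vector $e_1+au_i$ lies in $K$ and has nonnegative inner product with every $v_j$, $j\ne i$. Its normalization is thus still in the knowledge set, and $\alpha\ge a(1-\gamma)/\sqrt{2(1+\eta)}$. Therefore
$$\frac\beta{\alpha+\beta}\le\frac{2\gamma}{(1-\gamma)/\sqrt{1+\eta}+2\gamma}\le2\gamma\sqrt{1+\eta}.$$
Lemma 1 gives $q\ge1-(1-\eta)(1+\eta/2)\ge\eta/2$. The regret is $qa\gamma/\sqrt2\ge\eta^{3/2}\gamma/3$.

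*Step 3.* For the first claim, present $X_0$ and then the $M$ segments. For the second, draw $X_0$ with probability $1/2$ and each segment with probability $1/(2M)$. For $N\le M$, with probability at least $1/8$ the first observation is $X_0$ and the new instance is a segment that has not been observed. ∎

**Proof of Proposition 3.** Fix $\sigma\in(0,1]$, write $D=D_k$, and consider the blocked periods with $\rho_t\ge\sigma$. Write $Q_k(x)=\sum_jq_jx^j$. The recurrence $Q_{k+1}=2xQ_k-Q_{k-1}$ gives $\sum_j|q_j|\le3^k$.

In $\mathbb R^{d+1}$, let $\ell_t=(2v_t/\rho_t,-1)$, so that $\|\ell_t\|\le\sqrt5/\sigma$. The symmetric $k$-tensors over $\mathbb R^{d+1}$ form a space of dimension $D$. Let $\Pi$ be the orthogonal projection onto it, and set
$$a_t=2^{-k/2}(c_t,1)^{\otimes k},\qquad b_t=2^{k/2}\,\Pi\sum_{j=0}^kq_j\,\ell_t^{\otimes j}\otimes e_{d+1}^{\otimes(k-j)}.$$
Then $\|a_t\|=1$, $\|b_t\|\le(3\sqrt{10}/\sigma)^k\le(10/\sigma)^k$, and
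$$a_s'b_t=Q_k(2c_s'v_t/\rho_t-1).$$
By (3), $|a_s'b_t|\le1$ for $s>t$, and $|a_t'b_t|\ge Q_k(2\kappa-1)\ge(1+\zeta)\sqrt D$.

Let $\sigma_0=10(\zeta D)^{-1/(2k)}$. Lemma B gives
$$m(\sigma)\le\frac{8D}{\zeta^2}\ln\Big(1+\frac{\sigma_0^{2k}}{\sigma^{2k}}\Big)\le\frac{8Dk}{\zeta^2}\ln\Big(1+\frac{\sigma_0^2}{\sigma^2}\Big).$$
The last logarithm integrates to $\pi\sigma_0$ over $(0,\infty)$. So (6) is at most $80\pi k\zeta^{-5/2}D^{1-1/(2k)}$, and Lemma 3 completes the proof. ∎

**Proof of Theorem 4.**

*Step 1: lower bound in (a).* Proposition 2 with $\gamma=1/(4\kappa)$ and $\eta=1/2$ gives $V\ge M/(34\kappa)$. We use two codes.

By Hoeffding's inequality, a maximal code inside $\{\pm n^{-1/2}\}^n$ has $M\ge\frac12e^{\gamma^2n/2}$.

Next, following DeVore (2007), take a prime $p\in[\sqrt n/2,\sqrt n]$. Consider the normalized indicator vectors of the graphs in $\mathbb F_p^2$ of the polynomials of degree at most $\lfloor\gamma p\rfloor$. Two graphs share at most $\gamma p$ of their $p$ points. So these vectors form a code with $M\ge p^{\gamma p}\ge(n/4)^{\sqrt n/(16\kappa)}$.

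*Step 2: upper bound in (a).* Let $k=\lceil7d/\kappa^2\rceil\le8d/\kappa^2$ and $\lambda=2\kappa-1\ge3\kappa/2$. Since $\kappa\ge2$,
$$D_k\le\big(e(1+d/k)\big)^k\le\big(e\kappa^2(\tfrac14+\tfrac17)\big)^k\le(\lambda^2/2)^k.$$
As $Q_k(\lambda)\ge\lambda^k$, Proposition 3 applies with $\zeta=0.4$. Using $\sqrt d\le\kappa\sqrt k$, it gives $V=O(k(2\kappa)^{2k})$, as claimed. The last sentence of (a) follows from the two bounds, because $V$ is nonincreasing in $\kappa$.

*Step 3: upper bounds in (b).* For fixed $k$, as $d\to\infty$,
$$\frac{Q_k(2\tau\sqrt d-1)}{\sqrt{D_k}}\longrightarrow\frac{(4\tau)^k\sqrt{k!}}2=\Big(\frac\tau{\tau_k}\Big)^k.$$
Hence Proposition 3 gives $V=O(d^{k-1/2})$ whenever $\tau>\tau_k$.

*Step 4: lower bounds in (b).* The bound $\Omega(\sqrt d)$ is known for all policies (see Gupta et al., 2026). It follows by presenting $[0,e_i]$ for $i\le d$, with $c^\star$ uniform on $\{\pm d^{-1/2}\}^d$.

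For the other bounds, Proposition 2 gives $V=\Omega(\gamma M)$ whenever $2\kappa\gamma$ tends to a limit below 1. We use the following codes, together with the prime number theorem.

- *All $d$, $\tau<1/2$.* Let $p\sim\sqrt d$ be the largest prime with $p^2\le n$, and let $\chi$ be the Legendre symbol. As in Wocjan and Beth (2005), we place vectors on lines. For $a,b,h\in\mathbb F_p$, take the vector indexed by $\mathbb F_p^2$ with entry $\chi(x-h)/\sqrt{p-1}$ at each point $(x,ax+b)$, and zero elsewhere. Distinct lines share at most one point, and $\sum_x\chi(x-h)\chi(x-\tilde h)=-1$ for $h\ne\tilde h$. This is a $(p^3,1/(p-1))$-code, so $V=\Omega(d)$.

- *All $d$, $\tau<2^{-3/2}$.* Let $p\sim d/2$ be the largest prime with $2p\le n$. For $a,b\in\mathbb F_p$, view $(p^{-1/2}e^{2\pi i(ax^2+bx)/p})_{x\in\mathbb F_p}$ as a vector in $\mathbb R^{2p}$. Quadratic Gauss sums have modulus $\sqrt p$, so this is a $(p^2,p^{-1/2})$-code, and $V=\Omega(d^{3/2})$.

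- *$n=4^m$ with $m\ge2$.* The Kerdock code of length $n$ has $n^2$ words and minimum distance $(n-\sqrt n)/2$. The Delsarte–Goethals code $DG(2m,m-1)$ has $n^3/2$ words and minimum distance $n/2-\sqrt n$. Both are closed under complementation (MacWilliams and Sloane, 1977, Chapter 15). Keep one word from each complementary pair and map its bits to $\pm n^{-1/2}$. This gives an $(n^2/2,n^{-1/2})$-code and an $(n^3/4,2n^{-1/2})$-code. Hence $V=\Omega(d^{3/2})$ for $\tau<1/2$, and $V=\Omega(d^{5/2})$ for $\tau<1/4$. ∎

### Auxiliary Results

**Lemma A (Ordered cuts).** *Let $\sigma\in(0,1]$. Let $y_1,\dots,y_m\in\mathbb R^n$ and unit vectors $u_1,\dots,u_m$ satisfy $(y_s-y_t)'u_t\ge\sigma$ for $s>t$. If the points $y_t-u_t$ are covered by $J$ balls of radius $\sqrt\sigma$, then $m\le5J/\sqrt\sigma$. In particular, if the $y_t$ lie in a ball of radius $R$, then $m\le5(2R+3)^n\sigma^{-(n+1)/2}$.*

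**Proof.** Consider the indices covered by one ball, with center $z$. For these, write $y_t-z=u_t+\xi_t$ with $\|\xi_t\|\le\sqrt\sigma$, and let $G_t=\|y_t-z\|^2/2$. All the $G_t$ lie in an interval of length $2\sqrt\sigma$. For two such indices $s>t$,
$$G_s\ge(y_s-z)'u_t-\tfrac12\ge\sigma+\tfrac12+\xi_t'u_t=\sigma+G_t-\tfrac12\|\xi_t\|^2\ge G_t+\sigma/2.$$
So the ball covers at most $1+4/\sqrt\sigma\le5/\sqrt\sigma$ indices. For the last claim, a ball of radius $R+1$ is covered by at most $((2R+3)/\sqrt\sigma)^n$ balls of radius $\sqrt\sigma$. ∎

**Lemma B (Ordered codes).** *Let $D\ge2$ and $\zeta\in(0,1]$. For $t\le m$, let $a_t,b_t\in\mathbb R^D$ satisfy $\|a_t\|\le1$, $\|b_t\|\le R$ and $|a_t'b_t|\ge(1+\zeta)\sqrt D$. Suppose that $|a_s'b_t|\le1$ for $s>t$. Then*
$$m\le\frac{8D}{\zeta^2}\ln\Big(1+\frac{R^2}{\zeta D}\Big).$$

**Proof.** Let $L=(1+\zeta)D$ and $\theta=\zeta/(L-1)\in(0,1)$. Define, backward in time,
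$$\Sigma_{m+1}=0,\qquad\Sigma_t=(1-\theta)\Sigma_{t+1}+\theta a_ta_t',\qquad H_t=\zeta R^{-2}I+\Sigma_t.$$
The weights in $\Sigma_{t+1}$ sum to at most 1, so $b_t'H_{t+1}b_t\le1+\zeta$. By Cauchy–Schwarz,
$$a_t'H_{t+1}^{-1}a_t\ge\frac{(a_t'b_t)^2}{1+\zeta}\ge L.$$
Since $H_t\succeq(1-\theta)H_{t+1}+\theta a_ta_t'$, the matrix determinant lemma gives
$$\frac{\det H_t}{\det H_{t+1}}\ge(1-\theta)^{D-1}(1-\theta+\theta L)=\Big(1+\frac{\zeta}{(1+\zeta)(D-1)}\Big)^{-(D-1)}(1+\zeta).$$
The logarithm of the right side is at least
$$\ln(1+\zeta)-\frac\zeta{1+\zeta}=\int_0^\zeta\frac{x\,dx}{(1+x)^2}\ge\frac{\zeta^2}8.$$
Finally, $\operatorname{tr}\Sigma_1\le1$, so the AM–GM inequality gives $\det H_1/\det H_{m+1}\le(1+R^2/(\zeta D))^D$. Comparing the two bounds proves the lemma. ∎
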